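\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\e{\epsilon}
\def\a{\alpha}
\def\pr{\mathbf{Pr}}
\def\E{\mathbf{E}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Limits of Network Coding for Media Streaming from Many Slow Poisson Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ParandehGheibi, Ozdaglar and M\'edard use network coding to model several Poisson servers of total rate $R>1$ as a single server. In that model, a startup delay of $\a^{-1}\log(1/\e)$ keeps the probability of playback interruption at most $\e$, where $\a$ depends only on $R$. We ask how closely any code can realize this reduction when the content of a packet is fixed at the time it is requested. We consider $m$ exponential servers from a fixed set of speed classes, with instantaneous feedback, zero-error decoding, and request times that do not depend on payloads. As $m$ grows, the least startup delay is $\a^{-1}\log(1/\e)+\Theta(m)$, uniformly in $\e\le 1/2$. When $\log(1/\e)=o(m)$, we determine the constant by a variational formula. For identical servers the least delay is then asymptotic to
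$$\frac mR\log\Big(1+\frac{e^{-R}}{R-1}\Big).$$

In the same regime, block-by-block random linear coding over identical servers misses this limit by a factor that is unbounded as $R\to1$ and as $R\to\infty$. With an additional fast but costly server and fixed $\e$, we also obtain the first-order trade-off between delay and cost, and attain it with an off-line schedule for the costly server.
\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver can often draw a media file from many sources at once, such as peers, caches and access points, none of which is fast enough to carry the stream alone. Ideally these sources would behave like one server whose rate is the sum of theirs. The obstacle is that playback needs packets in order, while independent servers deliver them out of order.

ParandehGheibi, Ozdaglar and M\'edard \cite{POM} address this obstacle with random linear network coding (RLNC) over blocks of the file. They neglect the effects of moving from one block to the next and merge the servers into one Poisson server of rate $R$ \cite[Assumption~1]{POM}. With unit playback rate and $R>1$, the startup delay needed for interruption probability $\e$ is then
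\begin{equation}\label{pooled}
D=\frac1\a\log\frac1\e,\qquad\text{where }\a>0\text{ solves }\a=R(1-e^{-\a}).
\end{equation}
The number of servers does not appear in (\ref{pooled}). The analysis of free and costly servers in \cite{POM} is built on this reduction.

The objective of this paper is to find how much of the reduction can be realized by the best possible code. We retain one feature that motivates coding in \cite{POM} but is absent from the merged model: a packet is requested first and arrives a random time later, so its content is fixed while it is in flight. We consider $m$ free servers with exponential service times, drawn from a fixed set of speed classes, whose total rate $R>1$ stays fixed as $m$ grows. Codes may be nonlinear, may mix any parts of the file, and may react instantly to every arrival. We require zero-error decoding, and request times that do not depend on payloads. Our lower bounds hold for every packet alphabet, and our constructions use fields of size $O(m)$.

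We first show that the number of servers cannot be removed from (\ref{pooled}). There are constants $d^*>0$ and $C$ such that the least startup delay $D_m(\e)$ satisfies
\begin{equation}\label{additive_intro}
\frac1\a\log\frac1\e+\big(d^*-o(1)\big)m\ \le\ D_m(\e)\ \le\ \frac1\a\log\frac1\e+Cm
\end{equation}
as $m\to\infty$, uniformly in $\e\le1/2$. Thus the interruption exponent $\a$ of the merged model is achievable, but every code pays an additional delay proportional to $m$.

We then show that the lower bound is sharp when $\log(1/\e)=o(m)$, in the sense that $D_m(\e)/m\to d^*$. The constant is given by a variational formula for any mix of speed classes. For identical servers it equals
$$d^*=\frac1R\log\Big(1+\frac{e^{-R}}{R-1}\Big).$$
This tells us how far the coding scheme of \cite{POM} can be improved. At the rate $R=1.05$ used in the numerical study of that paper, block-by-block RLNC over many identical servers needs a delay of more than $19m$, while the optimum is about $1.98m$.

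Finally, we add a costly server of fixed rate. For fixed $\e$ and a delay $D=md$ with $0<d<d^*$, the merged model predicts that this server is not needed once $m$ is large. We show that the cost is in fact at least linear in $m$. We determine its leading term for every $d$ above the feasibility boundary, and attain it by an off-line schedule that uses the costly server only at the beginning of the session.

\subsection{Related Work}

Relation (\ref{pooled}) is from \cite{JSAC}, and the problem with free and costly servers was introduced in \cite{CDC} and developed in \cite{POM}. The results of those papers concern the merged model, and we do not contradict them. We quantify what that model leaves out.

The model closest to ours is that of Combes, Sidi and Elayoubi \cite{CSE}, in which each uncoded chunk is requested on one of several links. Their lower bound counts the total number of arrivals. For Poisson links and an infinite file it is the bound of the merged model, and so does not grow with $m$. For $m$ identical exponential links, their upper bound \cite[Theorem~2]{CSE} guarantees a delay of order $m\log(m/\e)$ without coding or feedback. In (\ref{additive_intro}), coding and feedback replace this product by a sum, and both terms of the sum are shown to be necessary. Coding for in-order delivery has also been studied over erasure channels \cite{JKW} and over parallel lossy paths \cite{CM}, under other delay metrics.

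The closest techniques come from multilevel coding. Protecting successive parts of a message by separate erasure codes is the priority encoding transmission of Albanese \emph{et al.} \cite{PET}, who also proved its optimality by an entropy argument. Walsh, Weber and wa Maina \cite{WWM} viewed the out-of-order arrival of a fixed batch of packets as a degraded broadcast channel and derived rate--delay trade-offs for multipath networks, with exponential delays as an example. Our layered scheme uses their idea, and our Lemma~\ref{lem:account} is a sample-path form of the converse for degraded erasure channels. It is in line with El Gamal's theorem that feedback does not enlarge the capacity region of a physically degraded broadcast channel \cite{ElGamal}. The factor $e^{-R}$ in $d^*$ comes from the harmonic sum familiar from \cite{PET} and from harmonic broadcasting \cite{ES}. What we add is the solution of the closed-loop problem, in which each arrival frees a server for a new, adaptively chosen request and the stream never ends. To our knowledge, the additive law (\ref{additive_intro}), the constant $d^*$ and the cost trade-off are new.

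Section~\ref{sec:coding} discusses packets in flight, and Section~\ref{sec:model} defines the model and the constant $d^*$. Section~\ref{sec:schemes} analyzes three streaming schemes. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:tradeoff} derives the optimal trade-offs. Section~\ref{sec:conclusion} lists what remains open.

\section{Network Coding with Packets in Flight}\label{sec:coding}

If a server could change the content of a packet up to the instant of delivery, no coding would be needed. Every server would always carry the first missing packet, and the system would be exactly a single server. Duplicates, and hence the need for coding, arise because a server is committed to a packet before it is known when that packet will arrive. We make this explicit.

\begin{assumption}\label{ass:commit}
A server handles one request at a time. The content of the packet is fixed when the request is made, and the request cannot be modified or withdrawn.
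\end{assumption}

With $m$ busy servers, the next arrival is a random one of $m$ packets that have already been chosen. If few of them concern the part of the file that is due soon, playback is likely to stall. If many of them do, most will arrive after that part has been decoded and will be wasted. Long RLNC blocks make the waste negligible, but then the first block takes long to decode. The results below give the best compromise.

\section{System Model and QoE Metrics}\label{sec:model}

Fix $K$ classes of free servers, with speeds $\lambda_k>0$ and rational shares $\nu_k>0$ that sum to one. For each $m$ such that all $\nu_km$ are integers, there are $\nu_km$ servers in class $k$, each with exponential service times of rate $\lambda_k/m$. We assume throughout that
$$R=\sum_k\nu_k\lambda_k>1,$$
and write $\lambda_{\min}=\min_k\lambda_k$. There is also one costly server, with exponential service times of rate $R_c>0$. All service times are independent. A server that is kept busy therefore delivers packets as a Poisson process, as in \cite{POM}. Constants may depend on $(\nu_k,\lambda_k)_k$ and $R_c$, but never on $m$. Logarithms are natural.

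The file is a sequence $M_1,M_2,\dots$ of packets from a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$. A \emph{request} names an idle server and a function $f$, with values in $\mathcal A$, of finitely many packets of the file. One service time later, the server delivers the value of $f$.

\begin{definition}[Scheme]
A \emph{scheme} consists of an alphabet $\mathcal A$ and a causal rule that selects the time, the server and the function of each request, starting at time $0$. The rule may use a random seed and the arrival times of all packets delivered so far. It does not use their payloads.
\end{definition}

Since payloads are themselves functions of the file, the last condition does not restrict what a packet may contain. It only prevents signalling through the timing of requests and the choice of servers.

\begin{definition}[Interruption]
A packet $M_i$ is \emph{decodable} at time $t$ if it is a function of the packets delivered by time $t$. With startup delay $D\ge0$, the deadline of $M_i$ is $t_i=D+i-1$. An \emph{interruption} occurs if some $M_i$ is not decodable at $t_i$. We denote its probability by $p(D)$.
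\end{definition}

For integer $D$ one may equally read $D$ as the initial buffer size of \cite{POM}, with $M_1$ the first packet that is not in the buffer. The \emph{cost} $B$ is the time for which the costly server is busy before the first interruption. Let $V_m(D,\e)$ be the infimum of $\E[B]$ over schemes with $p(D)\le\e$. Let $D_m(\e)$ be the infimum of those $D$ for which some scheme that uses only free servers has $p(D)\le\e$.

We use the following result of \cite{JSAC}, stated as Lemma~1 in \cite{POM}.

\begin{lemma}\label{lem:single}
Let $\bar N_t$ be a Poisson process of rate $R>1$, let $\a$ be as in (\ref{pooled}), and let $x\ge0$. Then $x+\bar N_t-t$ reaches zero with probability $e^{-\a x}$.
\end{lemma}

We next define the constant that governs our bounds. A \emph{weight} is a nonincreasing function $w:[0,\infty)\to[0,1]$ with bounded support. Integrals without limits are over $[0,\infty)$. Put
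\begin{equation}\label{psi}
v_k(s)=\sup_{y\ge0}\,w(s+y)\big(1-e^{-\lambda_ky}\big),\qquad
\Psi(w)=\sum_k\nu_k\Big[v_k(0)+\lambda_k\int v_k\Big].
\end{equation}
Each $v_k$ is nonincreasing. With time measured in units of $m$, think of $w(t)$ as the value of a source packet due at time $t$. Then $v_k(s)$ is the largest expected value of a class-$k$ request made at time $s$ and aimed at one deadline, and $m\Psi(w)$ is the total value of all requests to free servers. For $c\ge0$ define
\begin{equation}\label{dstar}
d^*(c)=\sup_w\Big\{\int w-\Psi(w)-R_c\int_0^cw\Big\},\qquad d^*=d^*(0).
\end{equation}
The function $d^*(c)$ is nonnegative, as $w=0$ shows. It is nonincreasing, convex and $R_c$-Lipschitz in $c$, because each expression in braces is.

\begin{theorem}\label{thm:constant}
(a) For any mix of classes,
$$\frac{e^{-R-1}}{\sum_k\nu_k\lambda_k^2}\ \le\ d^*\ \le\ \frac1{\lambda_{\min}}\log\frac R{R-1}.$$

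(b) For identical servers ($K=1$),
$$d^*=\frac1R\log\Big(1+\frac{e^{-R}}{R-1}\Big).$$

(c) For any mix of classes, $d^*(c)=d^*-R_cc$ whenever $0\le c\le d^*/\max\{1,R_c\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:constant}.
\end{proof}

\section{Design and Analysis of Streaming Schemes}\label{sec:schemes}

We begin with the block scheme of \cite{POM} and then give two better schemes. The theorems of this section are proved in Appendix~\ref{app:schemes}.

\subsection{Block Scheme}

\begin{definition}\label{def:block}
The \emph{block scheme} divides the file into blocks of $W$ packets. Whenever a free server is idle, it is asked for a random linear combination of the first block not yet decoded. A block is decoded, and becomes playable, when $W$ combinations of it have arrived.
\end{definition}

As in \cite{POM}, this idealizes the field as large enough for the combinations to be independent. The only loss is that of the $m-1$ packets in flight when a block is completed.

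\begin{theorem}\label{thm:block}
Let $K=1$, fix $\e<1$, and let $\tau$ be the positive root of $\tau-1+e^{-\tau}=\tau/R$. For any block sizes $W=W(m)$ and delays $D=D(m)$ such that the block scheme has $p(D)\le\e$,
$$\liminf_{m\to\infty}\frac Dm\ \ge\ d_B:=\frac{\tau}{R^2}.$$
\end{theorem}

\subsection{Pipelined Scheme}

The second scheme avoids the loss at block boundaries by starting a new block before the previous one is complete. Its block size follows the buffer level, and it adds less redundancy as the buffer grows.

All free servers are kept busy. At time $0$, all but one of them receive dummy requests. Call time $0$ and each arrival time an \emph{epoch}. At each epoch $m-1$ packets are in flight, and one new request is made.

\begin{definition}\label{def:pipe}
The \emph{pipelined scheme} with parameters $\gamma,C_0,C_1$ works in rounds. Suppose a round starts at an epoch at time $s$, after $n$ source packets have been requested. Let $Y=D+n-s$ be the time left until the deadline of $M_{n+1}$, and put
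$$W=\big\lfloor\gamma\max\{Y,C_0m\}\big\rfloor,\qquad h=\big\lfloor C_1m^2/W\big\rfloor.$$
Let $U$ be the set of source packets of the previous round that are still in flight. Extend $U$ to a systematic Reed--Solomon codeword with $m$ parity symbols, which are dummies if $U$ is empty. Then proceed as follows.
\begin{enumerate}
\item Request $h$ parity symbols.
\item Request $M_{n+1},\dots,M_{n+W}$ uncoded.
\item At each following epoch, test whether at least $|U|$ symbols of the codeword have arrived. If so, $U$ is decodable and the next round starts at this epoch. If not, request another parity symbol.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:pipe}
There are constants $\gamma,C_0,C_1$ and $C$ such that, for all $m$ and $D\ge0$, the pipelined scheme over any field with at least $2m$ elements uses only free servers and satisfies
$$p(D)\le e^{-\a(D-Cm)}.$$
\end{theorem}

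\subsection{Layered Scheme}

The constant $C$ in Theorem~\ref{thm:pipe} is not optimized. To reach the best constant we precede the pipelined scheme by a startup phase of length $O(m)$. In this phase the beginning of the file is divided into finitely many layers according to deadline, and each layer has its own Reed--Solomon code. Each request is assigned to a layer at random, with probabilities that depend only on the time and on the type of server. We call the result the \emph{layered scheme}. The probabilities are obtained in Appendix~\ref{app:schemes} from a finite linear program.

\begin{theorem}\label{thm:layer}
Fix $c\ge0$ and $d>d^*(c)$. There is $\zeta>0$ such that, for all large $m$, a layered scheme over a field of size $O(m)$ satisfies $p(md)\le e^{-\zeta m}$. It keeps the costly server busy during $[0,mc)$ and makes no later request to it.
\end{theorem}

\subsection{Performance Comparison}

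For identical free servers, Theorems~\ref{thm:constant}, \ref{thm:block} and~\ref{thm:layer} give the following limiting delays per server.
\begin{center}
\begin{tabular}{l|ccc|cc}
$R$ & $1.05$ & $1.2$ & $2$ & $R\to1$ & $R\to\infty$\\ \hline
Block scheme, at least $d_B$ & $19.05$ & $4.16$ & $0.398$ & $\sim\frac1{R-1}$ & $\sim 2/R^3$\\
Layered scheme, $d^*$ & $1.98$ & $0.766$ & $0.063$ & $\sim\log\frac1{R-1}$ & $\sim e^{-R}/R^2$
\end{tabular}
\end{center}
When there is little spare bandwidth, the dependence on $1/(R-1)$ drops from linear to logarithmic. We show next that no scheme improves on the second row.

\section{Lower Bounds for Arbitrary Codes}\label{sec:lower}

The key step is to divide each coded packet into shares, one for each deadline, in a way that does not depend on when that packet arrives. We do this by applying the chain rule for information in the order of requests, and not in the order of arrivals. The statement is deterministic.

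\begin{lemma}\label{lem:account}
Let packets $1,2,\dots$ carry functions $f_1,f_2,\dots$ of the file and arrive at times $A_1,A_2,\dots$, with finitely many arrivals in each bounded interval. There are numbers $b_{ij}\ge0$ such that:

(a) $b_{ij}$ is determined by $i$, $t_i$, the functions $f_1,\dots,f_j$ and the times $A_1,\dots,A_{j-1}$;

(b) $\sum_ib_{ij}\le1$ for every $j$;

(c) if $M_i$ is decodable at $t_i$, then $\sum_jb_{ij}\one\{A_j\le t_i\}=1$.
\end{lemma}

\begin{proof}
Let the $M_i$ be independent and uniform on $\mathcal A$, and measure entropy in base $|\mathcal A|$. Write $X_j$ for the value of $f_j$, and put $M^i=(M_1,\dots,M_i)$ and $\mathbf X_{ij}=(X_l:\,l<j,\ A_l\le t_i)$. Define
$$b_{ij}=I\big(M_i;X_j\mid M^{i-1},\mathbf X_{ij}\big).$$
Part (a) is clear. Since $\mathbf X_{i+1,j}$ contains $\mathbf X_{ij}$,
$$b_{ij}\le H\big(X_j\mid M^{i-1},\mathbf X_{ij}\big)-H\big(X_j\mid M^{i},\mathbf X_{i+1,j}\big).$$
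Summing over $i$ gives $\sum_ib_{ij}\le H(X_j)\le1$, which is (b). By the chain rule, the sum in (c) equals $I\big(M_i;(X_j:A_j\le t_i)\mid M^{i-1}\big)$. If $M_i$ is decodable at $t_i$, this equals $H(M_i\mid M^{i-1})=1$.
\end{proof}

A share counts only if the packet arrives before the corresponding deadline, and by (a) the shares are fixed independently of the packet's own service time. Hence no coded packet is worth more, on average, than the best packet aimed at a single deadline. This leads to the next two theorems.

\begin{theorem}\label{thm:lower}
For every $\delta>0$ there is a constant $C_\delta$ such that, for all $m$ and $D\ge0$, every scheme that uses only free servers satisfies
$$p(D)\ \ge\ \Big(1-\frac{C_\delta}m\Big)\exp\Big(-\a\big[D-m(d^*-\delta)\big]^+\Big).$$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In the merged model, playback is interrupted when the buffer process $D+N_t-t$ reaches zero, where $N_t$ counts arrivals. The proof of Theorem~\ref{thm:lower} shows that once this process falls to $m(d^*-\delta)$, an interruption is almost certain, whatever has been received and whatever is in flight.

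\begin{theorem}\label{thm:lowercost}
Fix $c\ge0$ and $0\le d<d^*(c)$. There is a constant $C_{c,d}$ such that, for all $m$, every scheme with startup delay $md$ satisfies
$$\pr\big(\text{no interruption and }B\le mc\big)\le C_{c,d}/m.$$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Optimal Trade-offs}\label{sec:tradeoff}

\begin{corollary}\label{cor:delay}
Fix $\e_0<1$. As $m\to\infty$, uniformly in $0<\e\le\e_0$,
$$\big(d^*-o(1)\big)m\ \le\ D_m(\e)-\frac1\a\log\frac1\e\ \le\ Cm.$$
If $\e_m\le\e_0$ and $\log(1/\e_m)=o(m)$, then $D_m(\e_m)/m\to d^*$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:pipe}. Fix $\delta>0$ and take $m$ so large that $1-C_\delta/m>\e_0$. By Theorem~\ref{thm:lower}, $p(D)\le\e$ then forces
$$D\ge m(d^*-\delta)+\frac1\a\log\frac{1-C_\delta/m}{\e}.$$
Since $\delta$ is arbitrary, the lower bound follows. For the last claim, apply Theorem~\ref{thm:layer} with $c=0$ and any $d>d^*$, and note that $e^{-\zeta m}\le\e_m$ for large $m$.
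\end{proof}

Now allow the costly server, and let $d_\infty=\inf_cd^*(c)$. By convexity, $d^*(c)$ is strictly decreasing as long as it exceeds $d_\infty$. Each $d\in(d_\infty,d^*)$ therefore equals $d^*(c)$ for a unique $c>0$, which we denote by $c^*(d)$.

\begin{corollary}\label{cor:cost}
Fix $\e\in(0,1)$ and $d_\infty<d<d^*$. Then
$$\lim_{m\to\infty}\frac{V_m(md,\e)}m=(1-\e)\,c^*(d).$$
The limit is approached by randomized schemes whose schedule for the costly server is fixed at time $0$. For all large $m$, the cost is zero if $d>d^*$, and no scheme has $p(md)\le\e$ if $0\le d<d_\infty$.
\end{corollary}

\begin{proof}
If $c<c^*(d)$, Theorem~\ref{thm:lowercost} shows that every scheme with $p(md)\le\e$ has $\pr(B>mc)\ge1-\e-O(1/m)$. If $c>c^*(d)$, toss a coin at time $0$. With probability $\e-e^{-\zeta m}$ make no requests, and otherwise run the scheme of Theorem~\ref{thm:layer}. This gives $p(md)\le\e$ and $\E[B]\le(1-\e+e^{-\zeta m})(mc+1/R_c)$. Letting $c\to c^*(d)$ from both sides proves the limit. The case $d>d^*$ is Theorem~\ref{thm:layer} with $c=0$. The case $d<d_\infty$ is treated at the end of Appendix~\ref{app:lower}.
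\end{proof}

By Theorem~\ref{thm:constant}(c), $c^*(d)=(d^*-d)/R_c$ for $(1-R_c)^+d^*<d<d^*$. In this range each costly packet shortens the delay by one unit, to first order.

In the merged model, the numerical results of \cite{POM} show that watching the buffer and calling the costly server only when it is low costs far less than an off-line schedule. In the regime of Corollary~\ref{cor:cost}, such control gives no first-order gain. The shortage caused by packets in flight occurs on typical sample paths, so it cannot be treated as a rare event.

\section{Conclusions and Future Work}\label{sec:conclusion}

Under Assumption~\ref{ass:commit}, coding gives $m$ exponential servers the interruption exponent of a single server of the same total rate, at the price of an additional startup delay of order $m$. For $\log(1/\e)=o(m)$ we found this price to first order, and for fixed $\e$ we found the cost of reducing it with a fast server.

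We have not determined the coefficient of $m$ in Corollary~\ref{cor:delay} when $\log(1/\e)$ is of order $m$ or larger; there we only know that it lies between $d^*$ and $C$. Other open directions are non-exponential service times, requests that can be withdrawn after a delay, and fields whose size does not grow with $m$.

\appendices

\section{Analysis of the Variational Formula}\label{app:constant}

For $y>0$ put $R_y=R(1-e^{-\lambda_{\min}y})$. Since $v_k(s)\ge w(s+y)(1-e^{-\lambda_{\min}y})$, every weight satisfies
\begin{equation}\label{shift}
\Psi(w)\ \ge\ R_y\int_y^\infty w\ \ge\ R_y\Big(\int w-y\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
(a) For the upper bound, choose $y$ in (\ref{shift}) so that $R_y=1$. For the lower bound, let $T=1/\sum_k\nu_k\lambda_k^2$ and $x=Te^{-R-1}$. Take $w(t)=\min\{1,x/t\}$ on $[0,T]$ and $w=0$ afterwards. Then $\int w=x(R+2)$. Since $1-e^{-\lambda_ky}\le\lambda_ky$, we have $v_k\le\lambda_kx$ on $[0,T]$, and $v_k=0$ afterwards. Hence $\Psi(w)\le x(R+1)$, and $d^*\ge x$.

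(b) Here $\lambda_1=R$. Put $F(u)=1-e^{-u}$, $\bar w(u)=w(u/R)$ and $\bar v(s)=\sup_{u\ge s}\bar w(u)F(u-s)$. Then
\begin{equation}\label{rescaled}
R\Big(\int w-\Psi(w)\Big)=\int\bar w-R\,\bar v(0)-R\int\bar v.
\end{equation}
Let $u_0=\log\big(1+\frac{e^{-R}}{R-1}\big)$ and $u_1=\log\frac R{R-1}$. These satisfy $F(u_1)=1/R$ and $\int_{u_0}^{u_1}du/F(u)=R$. Every weight obeys
\begin{equation}\label{three}
\bar w(u)\le
\begin{cases}
1,&u\le u_0,\\
\bar v(0)/F(u),&u_0\le u\le u_1,\\
R\,\bar v(u-u_1),&u\ge u_1.
\end{cases}
\end{equation}
Integrating (\ref{three}) shows that (\ref{rescaled}) is at most $u_0$.

For the reverse inequality, let $\bar w(u)$ equal
$$1,\qquad F(u_0)/F(u),\qquad RF(u_0)e^{-(R-1)(u-u_1)}$$
on the same three intervals. This function is continuous and nonincreasing. Its logarithmic decay rate $-\bar w'/\bar w$ is at most $1/(e^{\min\{u,u_1\}}-1)$, with equality for $u>u_0$. The logarithmic derivative of $F(u-s)$ is $1/(e^{u-s}-1)$. Therefore $\bar w(u)F(u-s)$ is nondecreasing for $s<u<s+u_1$ and nonincreasing for $u>s+u_1$. It follows that $\bar v(s)=\bar w(s+u_1)/R$, and in particular $\bar v(0)=F(u_0)$. Thus (\ref{three}) holds with equality, and the right side of (\ref{rescaled}) equals $u_0$. Truncating $\bar w$ far from the origin gives a weight, does not increase $\bar v$, and changes $\int\bar w$ by an arbitrarily small amount. Hence $d^*=u_0/R$.

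(c) The inequality $d^*(c)\ge d^*-R_cc$ follows from $w\le1$. For the converse, we first claim that $\int_{d^*}^\infty w\le\Psi(w)$ for every weight. This is trivial if $w(d^*)=0$. Otherwise, apply (\ref{dstar}) to the weight $\tilde w=\min\{1,w/w(d^*)\}$ to get
$$\frac1{w(d^*)}\int_{d^*}^\infty w=\int\tilde w-d^*\le\Psi(\tilde w)\le\frac{\Psi(w)}{w(d^*)}.$$
So the expression in braces in (\ref{dstar}) is at most $\int_0^{d^*}w-R_c\int_0^cw$. If $R_c\le1$, this equals $(1-R_c)\int_0^cw+\int_c^{d^*}w$. If $R_c>1$, it is at most $\int_{R_cc}^{d^*}w$, because $w$ is nonincreasing. In both cases it is at most $d^*-R_cc$.
\end{proof}

\section{Analysis of the Streaming Schemes}\label{app:schemes}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
When a block is completed, $m-1$ servers still carry packets of that block. By memorylessness, the times between consecutive completions are independent copies of
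$$L=\inf\{t:G(t)\ge W\},\qquad G(t)=P_1(t)+\sum_{j=2}^m\big(P_j(t)-1\big)^+,$$
where the $P_j$ are independent Poisson processes of rate $R/m$. If $\E[L]>W$, the strong law of large numbers makes an interruption certain. So $\E[L]\le W$.

Suppose that $W/m\to x<\tau/R$ along a subsequence, and put $\phi(u)=u-1+e^{-u}$. If $x>0$, then $\phi(Rx)<x$, because $\phi(u)/u$ is increasing and equals $1/R$ at $\tau$. Choose $t>x$ with $\phi(Rt)<x$. Since $G(mt)/m\to\phi(Rt)$ in probability, we get $\pr(L>mt)\to1$. If $x=0$, then $\phi(u)\le u^2/2$ gives
$$\E[G(2W)]\le 2RW/m+2R^2W^2/m=o(W),$$
so $\pr(L>2W)\to1$ by Markov's inequality. Either case contradicts $\E[L]\le W$. Hence $\liminf W/m\ge\tau/R$.

The first block needs $W$ arrivals of a Poisson process of rate $R$ by time $D$. This must have probability at least $1-\e$, so $\liminf D/m\ge\tau/R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pipe}]
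Since all free servers are always busy, the arrivals form a Poisson process of rate $R$. The identities of the delivering servers are i.i.d.\ and independent of the arrival times. Each server has probability at least $\beta/m$, where $\beta=\lambda_{\min}/R$.

\emph{Parameters.} Put $C_1=2(\a+\log2)/\beta$. By the Chernoff bound,
$$\pr\big(\mathrm{Poisson}(Ry)\le4\gamma y\big)\le\exp\big(8\a\gamma y-R(1-e^{-2\a})y\big).$$
Since $R(1-e^{-2\a})>\a$, we can fix $\gamma\in(0,1)$ and $\kappa>0$ such that
\begin{equation}\label{poisson}
\pr\big(\mathrm{Poisson}(Ry)\le4\gamma y\big)\le e^{-(\a+\kappa)y}\qquad\text{for all }y>0.
\end{equation}
Let $C_0\ge(C_1+2)/\gamma$ be a large constant, to be fixed below, and put $y_0=C_0m$. Then $W\ge C_1m$ and $h\le m$ in every round.

Let $\hat h$ be the total number of parity symbols requested in a round. The test in step~3 succeeds exactly when the number of codeword symbols in flight is at most the number of parity symbols requested so far. Only $m-1$ packets are in flight at an epoch, so $\hat h\le m$ and the scheme is well defined.

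In the next three steps we condition on the history at the start of a round with $Y\ge y_0$. In such a round $\gamma Y/2\le W\le\gamma Y$ and $2m\le\gamma Y$. Let $Y'$ be the value of $Y$ in the next round.

\emph{Late packets.} The source packets of this round are all decodable when the next round ends, and the first of them is due $Y$ time units after this round starts. Since $Y'\le Y+W\le2Y$, the two rounds together take at most $\gamma Y+2\gamma Y+2m\le4\gamma Y$ arrivals. By (\ref{poisson}), the probability that some source packet of this round is late is at most $e^{-(\a+\kappa)Y}$.

\emph{Redundancy.} If $\hat h>h$, then $h+1$ codeword symbols are still in flight at the first test. They were requested before step~2, so some $h+1$ servers produced none of the last $W$ arrivals. A union bound over sets of servers gives
$$\pr(\hat h>h)\le2^me^{-\beta(h+1)W/m}.$$
The quantity $(h+1)W/m$ is at least $C_1m$ and at least $W/m$, hence at least their average. By the choice of $C_1$,
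$$e^{\a m}\,\pr(\hat h>h)\le e^{-\beta W/(2m)}\le\frac{2m}{\beta W}.$$
With $C_2=\a C_1+2/\beta$, we obtain
\begin{equation}\label{parity}
\E\big[e^{\a\hat h}\big]\le e^{\a h}+\frac{2m}{\beta W}\le\exp\big(C_2m^2/W\big).
\end{equation}

\emph{Drift.} We have $Y'=Y+W-L$, where $L$ is the sum of $W+\hat h$ exponential times of rate $R$. These times are independent of $\hat h$, which depends only on the identities of the delivering servers. Put $\chi(\theta)=\log\frac R{R-\theta}-\theta$. This function is strictly convex and vanishes at $0$ and $\a$. Hence $\chi(\a-u)\le-\psi u$ for $0\le u\le\a/2$, where $\psi=-2\chi(\a/2)/\a>0$. For such $u$, using $R/(R-\a+u)\le e^\a$ and (\ref{parity}),
\begin{equation}\label{mgf}
\E\big[e^{-(\a-u)(Y'-Y)}\big]\le e^{W\chi(\a-u)}\,\E\big[e^{\a\hat h}\big]\le\exp\big(-\psi uW+C_2m^2/W\big).
\end{equation}
Define a convex function $\Phi$ on the real line by
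$$\Phi(y_0)=0,\qquad\Phi'(y)=\a-\frac\a2\cdot\frac{y_0^2}{\max\{y,y_0\}^2}.$$
By convexity, $\Phi(Y')\ge\Phi(Y)+\Phi'(Y)(Y'-Y)$. Applying (\ref{mgf}) with $u=\a y_0^2/(2Y^2)$ gives
$$\E\big[e^{-\Phi(Y')}\big]\le e^{-\Phi(Y)}\exp\Big(-\frac{m^2}Y\Big[\frac{\psi\a\gamma C_0^2}4-\frac{2C_2}\gamma\Big]\Big).$$
Fix $C_0$ so large that the term in square brackets is at least $2$, and that $e^{-2/y}+e^{-\kappa y}\le1$ for all $y\ge C_0$. Since $\Phi(Y)\le\a Y$, we conclude that
\begin{equation}\label{super}
\E\big[e^{-\Phi(Y')}\big]+e^{-(\a+\kappa)Y}\le e^{-\Phi(Y)}.
\end{equation}

\emph{Conclusion.} Let $Y_r$ be the value of $Y$ in round $r$, so that $Y_1=D$. Let $\rho$ be the first round with $Y_\rho<y_0$, and note that $e^{-\Phi(Y_\rho)}\ge1$. Summing (\ref{super}) over the rounds before $\rho$ gives
$$p(D)\le\pr(\rho<\infty)+\E\Big[\sum_{r<\rho}e^{-(\a+\kappa)Y_r}\Big]\le e^{-\Phi(D)}.$$
For $D\ge y_0$ we have $\Phi(D)\ge\a(D-3y_0/2)$. The theorem follows with $C=3C_0/2$, the bound being trivial for $D<y_0$.
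\end{proof}

The proof makes no use of the $m-1$ dummy packets. By memorylessness, Theorem~\ref{thm:pipe} therefore also applies when the scheme is started at an arrival time at which the other $m-1$ free servers are busy with earlier requests.

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Put $C'=C+2$ and $\delta=(d-d^*(c))/3$. Choose an integer $n_0$ such that $\eta=d/n_0$ satisfies $(1+R+R_c)\eta\le\delta$. Choose $y$ with $R_y>1$, and then an integer $n$ such that $T=n\eta$ exceeds $\max\{c,d\}$ and
\begin{equation}\label{Tlarge}
R_yy-(R_y-1)T\delta/C'\le-C'.
\end{equation}

\emph{Layers and cells.} For $n_0\le a<n$, layer $a$ consists of the source packets with deadlines in $[ma\eta,m(a+1)\eta)$, and we put $z_a=\eta$. Layer $n$ consists of those with deadlines in $[mT,m(T+C'))$, and we put $z_n=C'$. Layer $a$ has at most $mz_a+1$ packets, and we aim to decode it by time $ma\eta$.

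Keep all free servers busy up to time $mT$, and the costly server up to time $mc$. Group the requests into cells $\omega$, each with a mass $q_\omega$ and efficiencies $g_{\omega a}$, as follows.
\begin{itemize}
\item The free cell $(k,0)$ holds the class-$k$ requests made at time $0$ and has mass $\nu_k$. For $1\le l\le n$, the free cell $(k,l)$ holds those made in $(m(l-1)\eta,ml\eta]$ and has mass $\nu_k\lambda_k\eta$. In both cases $g_{\omega a}=\big(1-e^{-\lambda_k(a-l)\eta}\big)^+$.
\item For $1\le l\le\lfloor c/\eta\rfloor$, the costly cell $l$ holds the costly requests made in $(m(l-1)\eta,ml\eta]$. It has mass $R_c\eta$ and $g_{\omega a}=\one\{a\ge l\}$.
\end{itemize}
Requests in no cell are dummies. The expected number of requests in cell $\omega$ is $mq_\omega$.

\emph{Allocation.} We claim that there are probability vectors $(x_{\omega a})_a$, one for each cell, with
\begin{equation}\label{alloc}
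\sum_\omega q_\omega x_{\omega a}g_{\omega a}>z_a\qquad\text{for }n_0\le a\le n.
\end{equation}
By the minimax theorem, it suffices to show that
$$\Delta:=\sum_\omega q_\omega\max_a w_ag_{\omega a}-\sum_aw_az_a>0$$
for every nonzero nonnegative vector $(w_a)$. Each $g_{\omega a}$ is nondecreasing in $a$. Replacing $w_a$ by $\max_{a'\ge a}w_{a'}$ therefore leaves the first sum unchanged and does not decrease the second. So we may assume that $(w_a)$ is nonincreasing, and by scaling that $w_{n_0}=1$.

Let $w$ be the weight equal to $1$ on $[0,d]$, to $w_a$ on $((a-1)\eta,a\eta]$ for $n_0<a\le n$, and to $0$ after $T$. Then $\max_aw_ag_{\omega a}$ equals $v_k(l\eta)$ for the free cell $(k,l)$, and $w(l\eta)$ for the costly cell $l$. The functions $v_k$ and $w$ are nonincreasing and bounded by one, so comparing sums with integrals gives
\begin{align*}
\sum_\omega q_\omega\max_aw_ag_{\omega a}&\ge\Psi(w)+R_c\int_0^cw-(R+R_c)\eta,\\
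\sum_aw_az_a&\le\eta+\int w-d+C'w(T).
\end{align*}
Hence
$$\Delta\ge d-\delta-C'w(T)-\Big\{\int w-\Psi(w)-R_c\int_0^cw\Big\}.$$
If $w(T)\le\delta/C'$, then $\Delta\ge d-2\delta-d^*(c)=\delta>0$. Otherwise $\int w\ge T\delta/C'$. By (\ref{shift}) and (\ref{Tlarge}), the term in braces is then at most $-C'$, and $\Delta\ge d-\delta>0$. This proves (\ref{alloc}).

\emph{Startup phase.} Encode each layer with a Reed--Solomon code of length $C''m$, where $C''$ is a fixed integer larger than $1+(R+R_c)T+C'$. Assign each request in cell $\omega$ independently to layer $a$ with probability $x_{\omega a}$, and let it ask for a new symbol of that layer's code. The total number of requests exceeds $C''m$ only with probability $e^{-\Omega(m)}$, and we count this event as a failure.

Consider the packets assigned to layer $a$ and delivered by time $ma\eta$. The free servers contribute a sum of $m$ independent variables. The law of each depends on the class of the server but not on $m$, and it is dominated by a Poisson law of mean $\lambda_kT$. A request in a free cell $\omega$ is delivered by $ma\eta$ with probability at least $g_{\omega a}$. So the mean of the sum is at least $m$ times the free part of the left side of (\ref{alloc}).

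The number of requests assigned to layer $a$ in costly cells $l\le a$ is Poisson, with mean $m$ times the costly part of the left side of (\ref{alloc}). All but at most one of them are delivered by $ma\eta$. Since (\ref{alloc}) is strict and the number of layers is fixed, the Chernoff bound shows that every layer is decoded in time, except with probability $e^{-\Omega(m)}$.

\emph{Handover.} The first free arrival after $mT$ occurs by time $m(T+1)$, except with probability $e^{-Rm}$. At that arrival, start the pipelined scheme on the rest of the file. The first remaining deadline is at least $m(C+1)$ away, so Theorem~\ref{thm:pipe} bounds the probability of a later interruption by $e^{-\a m}$.
\end{proof}

\section{Analysis of Arbitrary Schemes}\label{app:lower}

Fix a scheme, and let it keep running after an interruption. Let $\mathcal F_t$ be generated by the seed and by the requests and arrival times up to time $t$. Let $N_t$ count the packets delivered by time $t$. Fix a weight $w$ that vanishes after $T$, and a stopping time $\sigma$.

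On $\{\sigma<\infty\}$, number the packets as follows: first those delivered by $\sigma$, then those in flight at $\sigma$, and then the others in the order of their requests. For each outcome of the seed and the service times, apply Lemma~\ref{lem:account} with this numbering. Extend $w$ by $w(t)=1$ for $t<0$, and define the value of packet $j$ by
$$Z_j=\sum_iw\Big(\frac{t_i-\sigma}m\Big)\,b_{ij}\,\one\{A_j\le t_i\}.$$
Put $Z_j=0$ if there is no $j$th packet. By Lemma~\ref{lem:account}(b), $0\le Z_j\le1$. If there is no interruption, Lemma~\ref{lem:account}(c) and the monotonicity of $w$ give
\begin{equation}\label{demand}
\sum_jZ_j=\sum_iw\Big(\frac{t_i-\sigma}m\Big)\ge\int_D^\infty w\Big(\frac{t-\sigma}m\Big)dt\ge\sigma-D+m\int w.
\end{equation}

\begin{lemma}\label{lem:supply}
Let $Z^{\mathrm{free}}$ be the sum of $Z_j$ over the packets delivered by free servers after $\sigma$. For every $\delta>0$, on $\{\sigma<\infty\}$,
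$$\pr\big(Z^{\mathrm{free}}\ge m(\Psi(w)+\delta)\mid\mathcal F_\sigma\big)\le\frac{1+5RT}{m\delta^2}.$$
\end{lemma}

\begin{proof}
We condition on $\mathcal F_\sigma$ throughout. For $j>N_\sigma$, let $S_j$ be the later of $\sigma$ and the request time of packet $j$. Let $\mathcal G_j$ be generated by $\mathcal F_\sigma$ and $A_1,\dots,A_j$.

A packet in flight at $\sigma$ was chosen on the basis of $\mathcal F_\sigma$. A later request can also depend on arrivals after $\sigma$, but only on those of packets with smaller numbers. Hence the existence of packet $j$, its server, $S_j$ and $f_j$ are $\mathcal G_{j-1}$-measurable. By Lemma~\ref{lem:account}(a), so are the shares $b_{ij}$. Given $\mathcal G_{j-1}$, the time $A_j-S_j$ is exponential with the rate of the server; for packets in flight at $\sigma$ this uses memorylessness. For a packet from a class-$k$ server, Lemma~\ref{lem:account}(b) now gives
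\begin{equation}\label{onepacket}
\E[Z_j\mid\mathcal G_{j-1}]=\sum_{i:\,t_i\ge S_j}b_{ij}\,w\Big(\frac{t_i-\sigma}m\Big)\Big(1-e^{-\lambda_k(t_i-S_j)/m}\Big)\le v_k\Big(\frac{S_j-\sigma}m\Big).
\end{equation}

For each free server, lay end to end its residual service time at $\sigma$, if it is busy, and its subsequent service times, including any that the scheme never uses. This gives independent Poisson processes, of rate $\lambda_k/m$ for class $k$. For the $(r+1)$th packet that a server delivers after $\sigma$, the time $S_j-\sigma$ is at least the $r$th point of that server's process. Since $v_k$ is nonincreasing, the sum of (\ref{onepacket}) over all free packets is at most
$$\Lambda=\sum_{\text{free servers}}\Big[v_k(0)+\sum_{\text{points }s}v_k(s/m)\Big].$$
This variable has mean $m\Psi(w)$ and variance $m\sum_k\nu_k\lambda_k\int v_k^2\le mRT$.

The differences $Z_j-\E[Z_j\mid\mathcal G_{j-1}]$, taken over free packets, are martingale differences with conditional variance at most $1/4$. They vanish unless $S_j\le\sigma+mT$, and the expected number of such packets is at most $m(1+RT)$. Their sum therefore has variance at most $m(1+RT)/4$. Applying Chebyshev's inequality to this sum and to $\Lambda$, each with deviation $m\delta/2$, proves the lemma.
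\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a weight $w$, vanishing after some $T$, with $\int w-\Psi(w)\ge d^*-\delta/2$. Put $x=m(d^*-\delta)$ and $Q_t=D+N_t-t$, and let $\sigma=\inf\{t\ge0:Q_t\le x\}$. Idling can only delay deliveries, so $N_t$ is pathwise at most a Poisson process of rate $R$. By Lemma~\ref{lem:single},
$$\pr(\sigma<\infty)\ge e^{-\a(D-x)^+}.$$
Suppose that $\sigma<\infty$ and there is no interruption. The packets delivered by $\sigma$ have total value at most $N_\sigma$, so (\ref{demand}) gives
$$Z^{\mathrm{free}}\ge m\int w-Q_\sigma\ge m\int w-x\ge m\big(\Psi(w)+\delta/2\big).$$
By Lemma~\ref{lem:supply}, this has conditional probability at most $C_\delta/m$, where $C_\delta=4(1+5RT)/\delta^2$. Hence $p(D)\ge(1-C_\delta/m)^+\,\pr(\sigma<\infty)$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowercost}]
Take $\sigma=0$. Choose a weight $w$, vanishing after some $T$, and $\delta>0$ such that
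\begin{equation}\label{costweight}
\int w-\Psi(w)-R_c\int_0^cw\ge d+2\delta.
\end{equation}
Since $w$ is nonincreasing, every packet has $Z_j\le w(A_j/m)$. Let $\Gamma_r$ be the sum of the first $r$ service times of the costly server. The $r$th costly packet arrives no earlier than $\Gamma_r$. If there is no interruption and $B\le mc$, then $\Gamma_r\le mc$ for every costly packet that is requested. The costly packets then have total value at most
$$\Lambda_c=\sum_{r:\,\Gamma_r\le mc}w(\Gamma_r/m),$$
a variable with mean $mR_c\int_0^cw$ and variance at most $mR_cc$. By (\ref{demand}) and (\ref{costweight}), on the same event
$$Z^{\mathrm{free}}\ge m\big(\Psi(w)+\delta\big)\qquad\text{or}\qquad\Lambda_c\ge\E[\Lambda_c]+m\delta.$$
Lemma~\ref{lem:supply} and Chebyshev's inequality bound the probability of this by $(1+5RT+R_cc)/(m\delta^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost} for $0\le d<d_\infty$]
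We first find a weight that satisfies (\ref{costweight}) and vanishes after $c$. Choose $y$ with $R_y>1$, and put $\ell=R_yy/(R_y-1)$ and $\delta=(d_\infty-d)/5$. By (\ref{shift}), every weight with $\int w-\Psi(w)\ge0$ has $\int w\le\ell$, and hence $w(t)\le\ell/t$.

Fix $c\ge y\ell/\delta$. Since $d^*(c)\ge d_\infty$, there is a weight $w$ for which the left side of (\ref{costweight}) is at least $d+4\delta$. It satisfies $\theta:=w(c)\le\delta/y$. Let $\hat w=(w-\theta)^+$, which is a weight vanishing after $c$, and let $\hat v_k$ be the corresponding functions in (\ref{psi}). We bound the effect of this change, writing
$$G(w)=\int w-\Psi(w)-R_c\int_0^cw.$$
We have $\hat v_k\le v_k$ everywhere, and $\hat v_k=0$ after $c$. As in (\ref{shift}),
$$\Psi(w)-\Psi(\hat w)\ge\sum_k\nu_k\lambda_k\int_c^\infty v_k\ge\int_{c+y}^\infty w.$$
The same inequality holds for the simpler truncation $\tilde w=w\,\one_{[0,c]}$ in place of $\hat w$, because it uses only these two properties, and $\tilde w$ agrees with $w$ on $[0,c]$. Therefore
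$$G(\tilde w)\ge G(w)-\int_c^{c+y}w\ge G(w)-y\theta\ge d+3\delta.$$
Thus $\tilde w$ satisfies (\ref{costweight}) and vanishes after $c$.

Now repeat the proof of Theorem~\ref{thm:lowercost} with the weight $\tilde w$. A costly packet with $\Gamma_r>mc$ has value zero, so the bound $\Lambda_c$ holds whatever the cost is. The probability of no interruption is therefore $O(1/m)$ for every scheme, and this is less than $1-\e$ for large $m$.
\end{proof}

\end{document}
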